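# The capacity region of products of unmatched degraded broadcast channels with a class of partially common messages, with and without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study products of physically degraded broadcast channels, Gaussian or discrete, with any number of receivers and components and arbitrary degradation orders. Each message is addressed to a group of receivers. Under either of two combinatorial conditions on the groups, superposition coding attains the capacity region and feedback does not enlarge it. For two oppositely ordered components, every interval of receivers may have its own message. For Gaussian products with two components or three receivers, and a particular message for each receiver, we determine exactly the message sets for which the superposition scheme is optimal for all noise variances.

## I. Introduction

The transmitter of a broadcast (BC) channel [1] may address a message to one receiver, to all of them, or to an intermediate group. Such messages are called particular, common and partially common, respectively.

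For degraded channels, superposition coding (SPC) is optimal [2], [3], and feedback does not help when the degradation is physical [4]. A multicarrier system is a product of degraded channels, but the product is usually not degraded, because its components rank the receivers differently.

The capacity region of a Gaussian product with only particular messages is contained in the multi-antenna result [5]. For two receivers with a common message, El Gamal [6] found the capacity region of unmatched products. Extensions appear in [7], [8], and Ramachandran and Pillai [9] showed that feedback does not enlarge El Gamal's region in the physically degraded case. Gohary and Davidson [10] treated two oppositely ordered Gaussian components with three receivers, three particular messages and a common message. Nair and El Gamal [11] solved a class of three-receiver channels with a common message and one particular message.

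Less is known about partially common messages. Romero and Varanasi [12] gave a general inner bound. Capacity results include degraded compound channels [13] and certain noiseless combination networks [14], [15]. On the other hand, SPC can be suboptimal for three receivers and two nested messages [16].

This paper extends the main theorem of [10] in three directions.

1. *Partially common messages.* We find the capacity region of every product of degraded channels whose message groups satisfy Condition A or B of Section II (Theorem 2). For two oppositely ordered components and $K$ receivers, this covers all $K(K+1)/2$ intervals simultaneously. For the channel of [10], it covers six of the seven possible messages.
2. *Feedback.* If the components are physically degraded, the same region is the capacity region with noiseless feedback from all receivers.
3. *Necessity.* Consider Gaussian products with two components or three receivers, with all particular messages present. If neither condition holds, then for some noise variances dirty paper coding attains a point outside the SPC region of Section III (Theorem 3). In particular, the seventh message cannot be added for the channel of [10].

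We also correct the fixed-power inequalities in the arXiv version of [10]; see Remark 2.

The converse has three stages. Section IV describes a supporting hyperplane of the SPC region by Lagrange multipliers. Section V uses these multipliers to choose an order in which to reveal messages and channel outputs. Section VI turns that order into single-letter auxiliary variables by a telescoping argument. The ordering is inspired by Edmonds' greedy algorithm [17], and the auxiliaries generalize those of [4]. Sections VII and VIII give the main results. Supporting proofs are in the appendices.

*Notation:* Logarithms are natural, and $H$ denotes entropy or differential entropy. Inequalities between vectors and the maximum $\vee$ are componentwise. The all-ones vector is $\mathbf 1$.

## II. System Model

There are $m$ independent memoryless subchannels and a set $\mathcal K=\{1,\dots,K\}$ of receivers, $K\ge2$. Subchannel $i$ is a Markov chain
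$$X_i\to Y_i^K\to\cdots\to Y_i^1 ,$$
so level $K$ is the strongest. Receiver $k$ observes $Y_i^{\sigma_i(k)}$, where $\sigma_i$ is a permutation of $\mathcal K$.

In the *discrete* model all alphabets are finite. In the *Gaussian* model, $Y_i^j$ is $X_i$ plus Gaussian noise of variance $N_i^j$, where $N_i^1\ge\cdots\ge N_i^K>0$ and the noise increments are independent. The expected average power on subchannel $i$ is at most $P_i>0$.

Let $\mathcal M$ be a family of nonempty subsets of $\mathcal K$, called groups. For each $S\in\mathcal M$, an independent uniform message $M_S$ of rate $R_S$ must be decoded by every member of $S$ with vanishing error probability. The capacity region is $\mathcal C$. When the encoder also knows all outputs of earlier channel uses, it is $\mathcal C_{\rm fb}$. Since $\mathcal C$ depends only on marginals, our results for $\mathcal C$ also hold under stochastic degradation.

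A *profile* is a vector of levels, one for each subchannel. Define
$$\sigma(k)=(\sigma_i(k))_i,\qquad \underline\sigma(S)=\big(\min_{k\in S}\sigma_i(k)\big)_i,$$
$$L_i^j=\{k:\sigma_i(k)\ge j\},\qquad \hat S=\{k:\sigma_i(k)\ge\underline\sigma_i(S)\text{ for some }i\}.$$

*Definition 1:* A profile $a$ *serves* $S$ if $a\ge\sigma(s)$ for some $s\in S$. Receiver $k$ *completes* $S$ if $\sigma(k)\vee\underline\sigma(S)$ serves $S$. The group $S$ is *regular* if every receiver in $\hat S$ completes it.

Thus $k$ completes $S$ if its observations, together with the weakest observations within $S$, are as good as those of some one member of $S$. We use two alternative conditions.

**Condition A.** Every group in $\mathcal M$ is regular.

**Condition B.** The set $\mathcal K$ is partitioned into two blocks $B_1,B_2$, and on each subchannel one block lies entirely above the other. Every group in $\mathcal M$ is either completed by all receivers, or contained in a block and completed by all receivers of that block.

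The following examples illustrate their scope.

- For any orders, $\mathcal K$ is regular. So is every group with a member that is its weakest on all subchannels, and in particular every singleton.
- Let $m=2$, $\sigma_1(k)=K+1-k$ and $\sigma_2(k)=k$. The regular groups are exactly the intervals $[u,v]$. Indeed, $\sigma(k)\vee\underline\sigma([u,v])$ dominates $\sigma(u)$ if $k<u$, and $\sigma(v)$ if $k>v$. A receiver in a gap of a group does not complete that group.
- For four receivers with profiles $(1,1),(2,3),(3,2),(4,4)$, all fifteen groups are regular. These orders describe the four joint states of two subchannels that each have a good and a bad state.
- Condition B permits a multicast message for each block, together with all particular messages and the common message. The orders within the blocks are arbitrary.

## III. An Achievable Rate Region

A *chain* on subchannel $i$ is a Markov chain
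$$U_i^1\to\cdots\to U_i^K=X_i\to(Y_i^1,\dots,Y_i^K)$$
that obeys the power constraint, if there is one. With $U_i^0$ constant, put
$$F_i(l,j)=I(U_i^j;Y_i^j\mid U_i^{l-1})\quad(l\le j),\qquad F_i(l,j)=0\quad(l>j). \tag{1}$$

Let $\mathcal G$ be a family of groups that contains $\mathcal K$. We split each message into parts that are decoded by larger groups:
$$R_S=\sum_{G\in\mathcal G:\,G\supseteq S}R_{S,G},\qquad \rho_G=\sum_{S\in\mathcal M:\,S\subseteq G}R_{S,G},\qquad R_{S,G}\ge0. \tag{2}$$
Let $\ell_i(G)=1+\max_{k\notin G}\sigma_i(k)$, with $\ell(\mathcal K)=\mathbf 1$. On subchannel $i$, the information for $G$ enters the superposition code at level $\ell_i(G)$. The decoding constraints are
$$\sum_{G\in\mathcal G:\ k\in G,\ \ell(G)\ge l}\rho_G\ \le\ \sum_{i=1}^mF_i\big(l_i,\sigma_i(k)\big),\qquad k\in\mathcal K,\quad l\in\{1,\dots,K+1\}^m. \tag{3}$$

Let $\mathcal R_{\mathcal G}$ be the closure of the set of rate vectors satisfying (2) and (3) for some chains. The *SPC region* $\mathcal R_{\rm SPC}$ is obtained when $\mathcal G$ consists of all groups. It specializes the rate-splitting scheme of [12] to product channels. As in [11], a receiver may use satellite codewords to identify their cloud centres.

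*Lemma 1:* $\mathcal R_{\mathcal G}\subseteq\mathcal R_{\rm SPC}\subseteq\mathcal C$.

*Lemma 2:* In the Gaussian model it suffices to use Gaussian chains. For these,
$$F_i(l,j)=\frac12\log\frac{N_i^j+Q_i^{l-1}}{N_i^j+Q_i^j}\quad(l\le j),\qquad P_i=Q_i^0\ge\cdots\ge Q_i^K=0. \tag{4}$$

*Proof of Lemmas 1 and 2:* See Appendix I. ∎

## IV. The Boundary of the SPC Region as an Optimization Problem

Any finite mixture of chains on a subchannel is again a chain, once the mixing variable is included in $U_i^1,\dots,U_i^{K-1}$. Each quantity (1) for the mixture is at least the corresponding average. Hence $\mathcal R_{\mathcal G}$ is convex. It is also compact and closed under decreasing rates, so it is determined by its weighted sum-rates with weights $w_S\ge0$.

Associate a multiplier $\lambda_{k,l}\ge0$ with each constraint in (3), and call $(k,l)$ a *label*. Define
$$\mathcal P(G)=\{(k,l):k\in G,\ l\le\ell(G)\},\qquad \Phi(\lambda,F)=\sum_i\sum_{k,l}\lambda_{k,l}F_i\big(l_i,\sigma_i(k)\big).$$

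*Lemma 3:* For every $w\ge0$ there is a $\lambda\ge0$ such that
$$\sum_{(k,l)\in\mathcal P(G)}\lambda_{k,l}\ge w_S\qquad\text{whenever }S\in\mathcal M,\ G\in\mathcal G,\ S\subseteq G, \tag{5}$$
and
$$\sup_{\rm chains}\Phi(\lambda,F)=\max_{R\in\mathcal R_{\mathcal G}}\sum_Sw_SR_S. \tag{6}$$

*Proof:* For fixed $F\ge0$, maximizing $\sum w_SR_S$ under (2) and (3) is a feasible, bounded linear program. Its dual minimizes $\Phi(\lambda,F)$ under (5). Truncating each multiplier at $\max_Sw_S$ preserves (5), so $\lambda$ can be restricted to a compact convex set.

The nonnegative arrays dominated by some array of the form (1) make up a bounded convex set, by the mixing argument above. Since $\Phi$ is bilinear, the minimax theorem permits the supremum over $F$ and the minimum over $\lambda$ to be interchanged. ∎

We will use the sums
$$\lambda_i(j,h)=\sum_{(k,l):\ \sigma_i(k)=h,\ l_i\le j}\lambda_{k,l},\qquad \pi_i(j)=\sum_{h\ge j}\lambda_i(j,h),\qquad \Lambda=\sum_k\lambda_{k,\mathbf 1}.$$
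Note that $\lambda_i(j,h)$ is nondecreasing in $j$. Suppose that $\mathcal G$ contains every $L_i^j$. Since $\ell_i(L_i^j)=j$, applying (5) to $\mathcal K$ and to $L_i^j$ gives
$$\max_Sw_S\le\Lambda\le\pi_i(1),\qquad w_S\le\pi_i(j)\quad\text{for }j\le\underline\sigma_i(S). \tag{7}$$

## V. A Schedule for Revealing Messages and Outputs

A *schedule* is a finite sequence of states. A state consists of a profile $a$, a set of revealed messages, and a population of *observers*. The observers are the points of $[0,\Lambda)$, weighted by Lebesgue measure $\mu$. Each has a profile $b$, which is a piecewise constant function of the point. There are three kinds of move:

- a *raise* increases the profiles of some observers;
- a *level step* increases one coordinate $a_i$ by one;
- a *message step* reveals one new message.

Initially $a=\mathbf 1$ and no message is revealed. At the end, $a=K\mathbf 1$ and all messages are revealed. Each step has a *price* $\theta\in[0,\Lambda]$.

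Write $\mu_i=\mu\{b_i>a_i\}$. The schedule is *valid* if the following hold immediately before each step.

- (V1) $\theta\le\pi_i(a_i)$ for all $i$.
- (V2) $\mu\{b_i=h\}\le\lambda_i(a_i,h)$ for all $i$ and all $h>a_i$.
- (V3) For a level step on subchannel $i$, $\mu_i\le\theta$.
- (V4) For the step that reveals $M_S$, $\theta=w_S$ and $\mu\{a\vee b\text{ serves }S\}\ge w_S$.

Let $\mathcal G^*$ consist of all the sets $L_i^j$, together with the sets $\hat S$, $S\in\mathcal M$, under Condition A, or the two blocks under Condition B.

*Lemma 4:* If Condition A or B holds and $\lambda$ satisfies (5) for $\mathcal G=\mathcal G^*$, then a valid schedule exists.

*Proof:* See Appendix II. ∎

This is the only part of the converse that uses the conditions on $\mathcal M$.

## VI. Information Theoretic Bounds on Achievable Rates

Fix a feedback code of length $n$. Order its $nm$ subchannel uses, called *slots*, first by time and then by subchannel. If slot $t$ uses subchannel $i$, let $O_t^a$ be its outputs at levels $1,\dots,a_i$. Let $O_{<t}^a$ and $O^a$ collect these outputs over the earlier slots and over all slots, respectively. Given the input in slot $t$, its outputs are independent of the messages and of all earlier outputs.

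In the Gaussian model, identical outputs caused by equal variances are listed only once. All differential entropies below are then finite.

For a state of a schedule, let $W$ be the revealed messages and put $V_t=(W,O_{<t}^a)$. A prime denotes a value after a step. Define
$$\Psi(b)=\sum_tI\big(O_{<t}^{a\vee b};O_t^{a\vee b}\mid V_t\big),\qquad J(b)=\sum_tI\big(V_t';O_t^{a\vee b}\mid V_t\big),$$
$$\Delta(b)=J(b)+\Psi'(b)-\Psi(b).$$
The function $\Psi$ is nonnegative and nondecreasing in $b$, and it vanishes when $b\le a$.

*Lemma 5:* At the step that reveals $M_S$,
$$\Delta(b)=I(M_S;O^{a\vee b}\mid W)\ge J(a).$$
At a level step on subchannel $i$, $\Delta(b)=0$ if $b_i>a_i$, and $\Delta(b)\ge J(a)$ otherwise.

*Proof:* See Appendix III. ∎

*Theorem 1:* If a valid schedule exists for $(w,\lambda)$, then every $R\in\mathcal C_{\rm fb}$ satisfies
$$\sum_Sw_SR_S\le\sup_{\rm chains}\Phi(\lambda,F).$$

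*Proof:* It suffices to consider an achievable $R$. At a level step, Lemma 5 and (V3) give
$$\int\Delta\,d\mu\ge(\Lambda-\theta)J(a).$$
At the step that reveals $M_S$, Fano's inequality gives $\Delta(b)\ge n(R_S-\epsilon_n)$ whenever $a\vee b$ serves $S$, where $\epsilon_n\to0$. By (V4) we can use this bound on observers of weight exactly $w_S=\theta$. Using $\Delta(b)\ge J(a)$ on the others, we obtain
$$\int\Delta\,d\mu\ge nw_S(R_S-\epsilon_n)+(\Lambda-\theta)J(a).$$

The quantity $\int\Psi\,d\mu$ starts nonnegative, ends at zero, and does not decrease during a raise. Its changes over the steps therefore sum to at most zero. Adding the preceding bounds yields
$$n\sum_Sw_S(R_S-\epsilon_n)\le\sum_{\rm steps}\Big[\theta J(a)+\int\big(J(b)-J(a)\big)\,d\mu\Big]. \tag{8}$$

We bound the contribution of one slot $t$ to (8). Suppose that it uses subchannel $i$, with input $X$ and outputs $Y^1,\dots,Y^K$. Consider a step before which $a_i=j$. Physical degradedness gives
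$$g(h):=I(V_t';Y^1,\dots,Y^h\mid V_t)=I(V_t';Y^h\mid V_t),$$
and $g$ is nonnegative and nondecreasing. By (V1) and (V2), the contribution of this step is
$$\begin{aligned}
\theta g(j)+\sum_{h>j}\mu\{b_i=h\}\big(g(h)-g(j)\big)
&\le\pi_i(j)g(j)+\sum_{h>j}\lambda_i(j,h)\big(g(h)-g(j)\big)\\
&=\sum_{h\ge j}\lambda_i(j,h)g(h).
\end{aligned} \tag{9}$$

The steps before which $a_i=j$ are consecutive. Let $V^j$ be the value of $V_t$ after the last of them, for $1\le j<K$. Let $V^0$ and $V^K$ be its initial and final values. Each $V^j$ contains $V^{j-1}$. By the chain rule, the right side of (9), summed over all steps, equals
$$\sum_{j\le h}\lambda_i(j,h)I(V^j;Y^h\mid V^{j-1})=\sum_{(k,l):\ l_i\le\sigma_i(k)}\lambda_{k,l}\,I\big(V^{\sigma_i(k)};Y^{\sigma_i(k)}\mid V^{l_i-1}\big). \tag{10}$$

Replacing $V^0$ by a constant, and then $V^K$ by $X$, cannot decrease any term on the right. Thus (10) is at most $\sum_{k,l}\lambda_{k,l}F_i(l_i,\sigma_i(k))$, evaluated for $V^1\to\cdots\to V^{K-1}\to X$.

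Finally, mix these chains uniformly over the $n$ slots of subchannel $i$. The mixture meets the power constraint, and its array dominates the average array. Hence the right side of (8) is at most $n\sup\Phi(\lambda,F)$. Divide by $n$ and let $n\to\infty$. ∎

## VII. The Capacity Region

We can now state the main result.

*Theorem 2:* Consider a discrete or Gaussian product of physically degraded BC channels. If $\mathcal M$ satisfies Condition A or Condition B, then
$$\mathcal C=\mathcal C_{\rm fb}=\mathcal R_{\rm SPC}=\mathcal R_{\mathcal G^*}.$$
In the Gaussian model this region is given by (2)–(4) and is attained with Gaussian signalling.

*Proof:*

- Achievability: Lemma 1 gives $\mathcal R_{\mathcal G^*}\subseteq\mathcal R_{\rm SPC}\subseteq\mathcal C\subseteq\mathcal C_{\rm fb}$. Lemma 2 gives the Gaussian form.
- Converse: Fix $w\ge0$ and take $\lambda$ from Lemma 3 with $\mathcal G=\mathcal G^*$. Lemma 4 supplies a valid schedule. By Theorem 1 and (6), no point of $\mathcal C_{\rm fb}$ has a weighted sum-rate above the maximum over $\mathcal R_{\mathcal G^*}$. Since $w$ is arbitrary, $\mathcal C_{\rm fb}\subseteq\mathcal R_{\mathcal G^*}$. ∎

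For opposite orders the region has a short description. Write $N_{i,k}$ for the noise variance of receiver $k$ on subchannel $i$.

*Corollary 1:* In the Gaussian model, let $m=2$, $N_{1,1}\le\cdots\le N_{1,K}$ and $N_{2,1}\ge\cdots\ge N_{2,K}$. Let $\mathcal M$ consist of all intervals. With or without feedback, a rate vector is in the capacity region if and only if there are nonnegative splits
$$R_{[u,v]}=R^0_{uv}+R^1_{uv}+R^2_{uv}$$
and powers $0=x_0\le\cdots\le x_K=P_1$ and $P_2=y_1\ge\cdots\ge y_{K+1}=0$ such that, for every $k$,
$$r_{1,k}:=\sum_{u\le k}R^1_{uk}\le\frac12\log\frac{N_{1,k}+x_k}{N_{1,k}+x_{k-1}},\qquad r_{2,k}:=\sum_{v\ge k}R^2_{kv}\le\frac12\log\frac{N_{2,k}+y_k}{N_{2,k}+y_{k+1}}, \tag{11}$$
$$\sum_{u\le v}R^0_{uv}+\sum_{v\ge k}r_{1,v}+\sum_{u\le k}r_{2,u}\le\frac12\log\frac{N_{1,k}+P_1}{N_{1,k}+x_{k-1}}+\frac12\log\frac{N_{2,k}+P_2}{N_{2,k}+y_{k+1}}. \tag{12}$$

*Proof:* Intervals are regular and have $\hat S=\mathcal K$, so $\mathcal G^*$ consists of the prefixes and suffixes of $\mathcal K$.

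Suppose that (11) and (12) hold. Assign the three parts of $M_{[u,v]}$ to $\mathcal K$, $[1,v]$ and $[u,K]$. Then (12) is (3) with $l=\mathbf 1$. For $l\ne\mathbf 1$, the left side of (3) involves only proper prefixes and suffixes. By (11) and degradedness, it is at most
$$\sum_i\sum_{j=l_i}^{\sigma_i(k)}F_i(j,j)\le\sum_iF_i(l_i,\sigma_i(k)).$$

Conversely, take a point satisfying (2)–(4) for $\mathcal G^*$. The cases $l=(\sigma_1(k),K+1)$, $l=(K+1,\sigma_2(k))$ and $l=\mathbf 1$ give the bounds in (11) and (12) for the rates of the proper prefixes, the proper suffixes and $\mathcal K$.

It remains to move each part of $M_{[u,v]}$ assigned to a proper prefix $[1,k]$, $k>v$, to $[1,v]$. Move its rate $\delta$ from $[1,k]$ to $[1,k-1]$, and increase $x_{k-1}$ so that $\frac12\log(N_{1,k}+x_{k-1})$ grows by $\delta$. By (11), $x_{k-1}$ remains at most $x_k$. Both sides of the two affected constraints for $k$ decrease by $\delta$. The right side of the first bound in (11) for $k-1$ increases by at least $\delta$, since $N_{1,k-1}\le N_{1,k}$. No other constraint changes. Repeat this operation, and treat suffixes symmetrically. ∎

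*Remark 1:* Under a total power constraint, the capacity region is the union of these regions over the power allocations. For the converse, pass to a subsequence of codes whose subchannel powers converge, and use the continuity of (4). □

*Remark 2:* The fixed-power inequalities (2) in the arXiv version of [10] omit some achievable rates. Take $K=3$, $P_1=P_2=9$, and variances $(1,2,7)$ and $(7,2,1)$. Corollary 1, with $x=(0,0,1,9)$ and $y=(9,1,0,0)$, attains
$$R_{\mathcal K}=\tfrac12\log\tfrac{40}3,\qquad R_{\{2\}}=\log\tfrac32 .$$
In the notation of [10], put $z_i=(\theta_i^1+\theta_i^2)P_i$. The bounds $f_{012}$ and $h_{023}$ there require $30\le80(2+z_i)/(7+z_i)$, so $z_1,z_2\ge1$. The bound $f_0$ then limits the common rate to $\frac12\log10$. The difference arises because our common message also indexes the satellite codewords. This comparison concerns only the arXiv version and fixed subchannel powers. □

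## VIII. Necessity of the Conditions

The following configuration makes the SPC region suboptimal.

*Lemma 6:* Let $S,\{q\}\in\mathcal M$ with $q\notin S$, and suppose that $S^-=\{k\in S:\sigma_1(k)<\sigma_1(q)\}$ is nonempty. Suppose also that some $p\in S$ has $\sigma_1(p)>\sigma_1(q)$, and that every member of $S^-$ lies above both $p$ and $q$ on subchannel 2. Then $\mathcal R_{\rm SPC}\ne\mathcal C$ for some finite, strictly ordered Gaussian noise variances consistent with the given orders.

*Proof:* See Appendix IV. ∎

*Theorem 3:* Fix the degradation orders, the powers, and a family $\mathcal M$ that contains all singletons. Say that SPC is *always optimal* if $\mathcal R_{\rm SPC}=\mathcal C$ for all Gaussian noise variances consistent with the orders.

1. For $m=2$ and any $K$, SPC is always optimal if and only if every group in $\mathcal M$ is regular.
2. For $K=3$ and any $m$, SPC is always optimal if and only if $\mathcal M$ contains no pair with both of the following properties: each of its members is the strongest receiver on some subchannel, and the third receiver lies between them on some subchannel.

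*Proof:* 1) Sufficiency is Theorem 2. Suppose that some $q\in\hat S$ does not complete $S\in\mathcal M$. Then $q\notin S$, and after exchanging the subchannels if necessary, $S^-$ is nonempty. Let $p$ be the weakest member of $S$ on subchannel 2. The profile
$$\sigma(q)\vee\underline\sigma(S)=\big(\sigma_1(q),\max\{\sigma_2(q),\sigma_2(p)\}\big)$$
dominates the profile of no member of $S$. Applied to $p$, this gives $\sigma_1(p)>\sigma_1(q)$. Applied to $k\in S^-$, it gives $\sigma_2(k)>\max\{\sigma_2(q),\sigma_2(p)\}$. Hence Lemma 6 applies.

2) Suppose that a pair $\{p,r\}\in\mathcal M$ has both properties. After relabelling, the order on subchannel 1 is $p,q,r$ from the strongest, and $r$ is strongest on subchannel 2. Lemma 6 applies again.

Now suppose that $\mathcal M$ contains no such pair. If a member $p$ of a pair $S$ is never strongest, then the third receiver $q$ satisfies $\sigma(q)\vee\underline\sigma(S)\ge\sigma(p)$, so all receivers complete $S$. If every pair in $\mathcal M$ is of this type, Condition A holds.

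Otherwise, for some $\{p,r\}\in\mathcal M$, both orders $p,r,q$ and $r,p,q$ occur, and $q$ is never in the middle. Each of the other two pairs is separated by its third receiver in one of these orders. If it belongs to $\mathcal M$, it must therefore be of the preceding type. Thus Condition B holds with blocks $\{p,r\}$ and $\{q\}$. ∎

## IX. Conclusion

Under Condition A or B, superposition coding attains the capacity region of a product of physically degraded BC channels, even when feedback is available. For Gaussian products with two subchannels or three receivers and all particular messages, these conditions describe exactly when the SPC region is always optimal. We have not determined the capacity region when both conditions fail, nor a necessary condition for general $K$ and $m$ that matches them.

## Appendix I
## Proofs of Lemmas 1 and 2

### A. Achievability

The first inclusion in Lemma 1 is immediate. For the second, fix chains and rates satisfying (2) and (3), and multiply all rates by $1-\epsilon$. Combine the parts assigned to $G$ into one index $m_G$, omitting groups with $\rho_G=0$.

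On subchannel $i$, generate a level-$j$ word $u_i^j$ for each value of $(m_G:\ell_i(G)\le j)$. Draw it memorylessly from $p(u_i^j\mid u_i^{j-1})$, given the corresponding word of level $j-1$. The codebooks of different subchannels are independent. Transmit the level-$K$ words.

Put $h_i=\sigma_i(k)$. The words at levels up to $h_i$ depend only on $(m_G:k\in G)$. Receiver $k$ seeks the unique such tuple for which, for every $l$,
$$\sum_{i:\,l_i\le h_i}\log\frac{p(y_i\mid u_i^{h_i})}{p(y_i\mid u_i^{l_i-1})}\ge n\Big(\sum_iF_i(l_i,h_i)-\delta\Big),$$
where $y_i$ is its received word on subchannel $i$. The true tuple passes with probability tending to one.

Consider a tuple that is wrong exactly on a nonempty family $\mathcal D$, and put $l_i=\min_{G\in\mathcal D}\ell_i(G)$. Its words below level $l_i$ are the true ones. Given these words, its remaining words are independent of the outputs. The likelihood ratio for this $l$ therefore has mean one. By Markov's inequality, the tuple passes with probability at most $\exp\{-n(\sum_iF_i(l_i,h_i)-\delta)\}$.

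By (3), the total reduced rate of $\mathcal D$ is strictly less than $\sum_iF_i(l_i,h_i)$. The union bound gives vanishing error probability for small $\delta$.

In the Gaussian model, use the Gaussian chains of Lemma 2 with slightly reduced powers. Send zero whenever a word violates its power constraint, an event of vanishing probability.

### B. Gaussian signalling

Omit the subscript $i$. For any chain, define
$$q(l,j)=\frac{e^{2H(Y^j\mid U^l)}}{2\pi e}-N^j .$$
Then $q(0,j)\le P$ and $q(K,j)=0$, and $q$ is nonincreasing in $l$. As in [3], the conditional entropy power inequality gives
$$e^{2H(Y^j\mid U^l)}\ge e^{2H(Y^{j+1}\mid U^l)}+2\pi e(N^j-N^{j+1}),$$
so $q$ is also nonincreasing in $j$.

Set $Q^0=P$, $Q^K=0$ and $Q^l=q(l,l+1)$ for $0<l<K$. This sequence is nonincreasing. For $l\le j$ we have $q(l-1,j)\le Q^{l-1}$ and $q(j,j)\ge Q^j$. Hence
$$F(l,j)=\frac12\log\frac{N^j+q(l-1,j)}{N^j+q(j,j)}\le\frac12\log\frac{N^j+Q^{l-1}}{N^j+Q^j}.$$
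All these bounds are attained simultaneously when the increments $U^j-U^{j-1}$ are independent centred Gaussians of variances $Q^{j-1}-Q^j$, with $U^0=0$.

## Appendix II
## Proof of Lemma 4

Initially, for each $k$, observers of weight $\lambda_{k,\mathbf 1}$ have profile $\sigma(k)$. We say that they *start at* $k$. The price starts at $\theta=\Lambda$ and never increases. We maintain (V2) and
$$\mu_i\le\theta\le\pi_i(a_i)\qquad\text{for all }i, \tag{13}$$
which implies (V1) and (V3). Both invariants hold initially, by the definitions and (7).

A level step preserves (V2), because $\lambda_i(j,h)$ is nondecreasing in $j$, and it increases no $\mu_i$. Moreover, (V2) implies
$$\mu_i\le\pi_i(a_i+1)\qquad\text{when }a_i<K. \tag{14}$$

Process the groups $S\in\mathcal M$ in nonincreasing order of $w_S$, each in four phases.

1. While $\max_i\mu_i>w_S$, set $\theta=\max_i\mu_i$ and take a level step on a maximizing subchannel. This preserves (13), by (14). When the loop ends, set $\theta=w_S$.
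2. While $a_i<\underline\sigma_i(S)$ for some $i$, take a level step on that subchannel. This preserves (13), by (7).
3. Call an observer *informed* if $a\vee b$ serves $S$. Make a raise, as described below, so that the informed weight is at least $w_S$.
4. Reveal $M_S$. Property (V4) holds.

After the last message, run phase 1 with zero in place of $w_S$. Then take all remaining level steps at price zero.

It remains to carry out phase 3 while preserving (V2) and (13). At that time $a\ge\underline\sigma(S)$ and $\theta=w_S$.

### A. Condition A

We keep one label $(k,l)$ on every observer, initially $(k,\mathbf 1)$, subject to
$$l\le a,\qquad a\vee b=a\vee\sigma(k),\qquad \mu\{\text{observers labelled }(k,l)\}\le\lambda_{k,l}. \tag{15}$$
These properties imply (V2), and they survive level steps.

By regularity, every observer whose label has $k\in\hat S$ is informed. An uninformed observer therefore has $k\notin\hat S$. Hence $\sigma(k)\le\underline\sigma(S)\le a$, and so $b\le a$.

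Let $z$ be the informed weight. If $z\ge w_S$, do nothing. Otherwise, the labels in $\mathcal P(\hat S)$ are carried by weight at most $z$, while their multipliers sum to at least $w_S$ by (5). Also, the uninformed weight is $\Lambda-z\ge w_S-z$. We can therefore choose uninformed observers of weight $w_S-z$ and replace their labels by labels $(k,l)\in\mathcal P(\hat S)$ without exceeding any $\lambda_{k,l}$. Raise each chosen profile to $b\vee\sigma(k)$.

Since $l\le\ell(\hat S)\le\underline\sigma(S)\le a$, the properties (15) persist. The informed weight is now exactly $w_S$, and every other observer has $b\le a$. Thus $\mu_i\le w_S$ for all $i$, and (13) holds.

### B. Condition B

An observer's profile always dominates that of the receiver at which it started. If all receivers complete $S$, all observers are therefore informed, and no raise is needed.

Otherwise, $S$ lies in a block $B$ and is completed by every receiver of $B$. Suppose that $S$ is the first such group for this block. The observers that started in $B$ are informed, and their weight is $z=\sum_{k\in B}\lambda_{k,\mathbf 1}$. If $z\ge w_S$, do nothing.

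If $z<w_S$, choose observers of weight $w_S-z\le\Lambda-z$ that started outside $B$. By (5), we can assign to them labels $(k,l)\in\mathcal P(B)$ with $l\ne\mathbf 1$, using each label on weight at most $\lambda_{k,l}$. Raise each chosen profile to $b\vee\sigma(k)$. These observers become informed.

On a subchannel where $B$ is the lower block, no coordinate changes. Consider a subchannel $i$ where $B$ is the upper block. No earlier raise has changed coordinate $i$, and
$$l_i\le\ell_i(B)\le\underline\sigma_i(S)\le a_i .$$
The new labels are distinct from the initial labels $(k,\mathbf 1)$ and are counted in $\lambda_i(a_i,\sigma_i(k))$. Hence (V2) persists. Only observers that started in $B$, or were just raised, can have $b_i>a_i$. Their total weight is $w_S$, so (13) persists too.

The same observers are informed for every later group of this kind in $B$. Such groups have weights at most $w_S$, so this block needs no further raise.

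## Appendix III
## Proof of Lemma 5

Put $c=a\vee b$ and $c'=a'\vee b$. The chain rule gives
$$\Psi(b)=\sum_tH(O_t^c\mid V_t)-H(O^c\mid W).$$
Since $V_t'$ contains $V_t$, it follows that
$$\Delta(b)=\sum_tH(O_t^{c'}\mid O_t^c,V_t')+H(O^c\mid W)-H(O^{c'}\mid W'). \tag{16}$$
Here a conditional entropy refers only to the outputs not already in the conditioning, and is zero if there are none. Also, $\Delta(a)=J(a)$, because $\Psi(a)=\Psi'(a)=0$.

At a message step, $c'=c$ and $W'=(W,M_S)$. Then (16) equals $I(M_S;O^c\mid W)$, which is smallest when $c=a$.

At a level step on subchannel $i$, $W'=W$. If $b_i>a_i$, then $c'=c$ and (16) vanishes.

Suppose instead that $b_i\le a_i$. For each slot $t$ of subchannel $i$, let $E_t$ be the output at level $a_i+1$, and let $E$ collect these outputs. In those slots $O_t^c=O_t^a$. Thus
$$\Delta(b)=\sum_{t\text{ on subchannel }i}H(E_t\mid O_t^a,V_t')-H(E\mid O^c,W).$$
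The sum does not depend on $b$, and $H(E\mid O^c,W)\le H(E\mid O^a,W)$. Hence $\Delta(b)\ge\Delta(a)=J(a)$.

## Appendix IV
## Proof of Lemma 6

Rescale so that $P_1=2$ and $P_2=1$, and temporarily allow equal and infinite variances. On subchannel 1, give variance $2$ to $q$, variance $1$ to the receivers above it, and variance $3$ to those below it. On subchannel 2, give variance $5$ to the weakest member of $S^-$ and to all receivers above that member. Make all other variances infinite. Consider
$$R_S=R_{\{q\}}=\tfrac12\log\tfrac32, \tag{17}$$
with all other rates zero.

### A. The point is achievable

Let $A,D,X_2$ be independent standard Gaussians and put $X_1=A+D$. Encode $M_S$ with a codebook for $(A,X_2)$. Encode $M_{\{q\}}$ by dirty paper coding against $A$, with auxiliary $T=D+A/3$ [18]. This is the corner point of Marton's coding scheme [19]. Receiver $q$ obtains the rate
$$I\big(T;Y_1^{\sigma_1(q)}\big)-I(T;A,X_2)=\tfrac12\log\tfrac32 .$$

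Any receiver can decode $M_S$ at rates up to the mutual information between $(A,X_2)$ and its outputs, and the errors of these decoders are combined by a union bound. For members of $S\setminus S^-$, this information is at least $\frac12\log\frac32$. For members of $S^-$, it is $\frac12\log\frac54+\frac12\log\frac65=\frac12\log\frac32$. Hence (17) belongs to $\mathcal C$.

### B. The point is outside the SPC region

Suppose that (17) satisfies (2)–(4). Choose $r\in S^-$, and put $x=Q_1^{\sigma_1(r)}$ and $y=Q_1^{\sigma_1(q)}$. The constraints (3) imply
$$\sum_{G\ni r}\rho_G\le\frac12\log\frac6{3+x},\qquad \sum_{G\ni q,\ G\not\ni r}\rho_G\le\frac12\log\frac{2+x}{2+y}, \tag{18}$$
$$\sum_{G\ni q}\rho_G\le\frac12\log\frac4{2+y},\qquad \sum_{G\ni p,\ G\not\ni q}\rho_G\le\frac12\log(1+y). \tag{19}$$
The bounds on the left use $l=\mathbf 1$. Those on the right use $l_1=\sigma_1(r)+1$ and $l_1=\sigma_1(q)+1$, respectively, with all other $l_i=1$.

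The first sum in (18) is at least $R_S$, so $x\le1$. The two sums in (18) total at least $R_S+R_{\{q\}}$. Therefore
$$\frac94\le\frac{6(2+x)}{(3+x)(2+y)}\le\frac{9}{2(2+y)},$$
which forces $y=0$. The two sums in (19) also total at least $R_S+R_{\{q\}}$. This gives $9/4\le2$, a contradiction.

The power and rate splits range over a compact set, and (4) is continuous in the inverse variances. Thus (17) remains outside $\mathcal R_{\rm SPC}$ after a sufficiently small increase in the inverse variances. Choose this increase so that all variances become finite and strictly ordered. The point remains achievable, since each receiver can add noise.
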